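# The Price of Monotonicity in a Problem of Ammunition Rationing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A defender with $u$ units of divisible ammunition meets an unending sequence of enemies. A shot of size $v$ destroys the current enemy with probability $1-e^{-v}$, the first miss is fatal, and the aim is to maximize the expected number destroyed. Shepp, Simons and Yao showed that the optimal shot is not a monotone function of the stock, but suspected that some monotone rule does almost as well. We determine exactly how well, for rules that make the shot a function of the current stock. There is a constant $\kappa$, with $.013<\kappa<.019$, such that one continuous increasing rule, given $\kappa$ extra units, matches the optimal rule for every $u$. No nondecreasing rule, and no continuous rule, can manage with a smaller surplus, even for large $u$ only. Moreover, the least total decrease of a rule that manages with surplus $\epsilon$ for every $u$ is asymptotic to $\frac12\log^2(1/\epsilon)$ as $\epsilon\to0$.

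Short title: The Price of Monotonicity

Key Words: Optimal allocation, monotone policy, fighter problem

## 1. Introduction and summary

A defender plans to fire the amounts $x_1,x_2,\dots\ge0$ at successive enemy aircraft. A shot of size $v$ fails with probability $q^v$, and a failure ends the engagement. We choose the unit of ammunition so that $q=e^{-1}$. The expected number of aircraft destroyed is then

$$R(x)=\sum_{n\ge1}\prod_{j=1}^n(1-e^{-x_j}).$$

Let $R^*(u)$ be its maximum subject to $\sum x_j=u$, and let $K(u)$ be the first shot of an optimal plan. Throughout, ammunition is continuous and the horizon is infinite.

Monotonicity questions of this kind began with the bomber problem of Klinger and Brown (1968). For the present problem, Weber (1985) conjectured that $K$ is nondecreasing. Shepp, Simons and Yao (1991), henceforth SSY, disproved this and, with the help of a floating-point calculation, found that $K$ even jumps downward. Finite-horizon versions were studied by Bartroff, Goldstein, Rinott and Samuel-Cahn (2010) and by Bartroff and Samuel-Cahn (2011). Kamihigashi (2017) gave counterexamples for the discrete-time bomber problem.

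These papers ask whether the optimal rule is monotone. In their closing discussion, SSY raised a different question: they suspected that some monotone rule is very nearly optimal. We know of no published bound on the loss, in either direction. Here we find the best possible one.

A *rule* is a function $k$ on $[0,\infty)$ with $0\le k(u)\le u$. Writing $Tu=u-k(u)$, its value is $R_k(u)=R(k(u),k(Tu),k(T^2u),\dots)$. Let $V$ be the inverse function of $R^*$. The *waste* of the rule is

$$w_k(u)=u-V(R_k(u)).$$

Thus $\sup w_k\le c$ means that $R_k(u+c)\ge R^*(u)$ for every $u$. One rule has to serve all initial stocks. We say that $k$ has *no downward jumps* if

$$\limsup_{v\uparrow u}k(v)\le k(u)\le\liminf_{v\downarrow u}k(v),\qquad u>0. \tag{1}$$

All nondecreasing rules and all continuous rules qualify. The *total decrease* $\Delta(k)$ is the supremum of $\sum_i(k(u_{i-1})-k(u_i))^+$ over finite sequences $u_0<\dots<u_m$.

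The results are as follows.

(a) There is a constant $\kappa>0$ such that every rule with no downward jumps has $\limsup_{u\to\infty}w_k(u)\ge\kappa$, while a certain continuous, strictly increasing rule has $w_k(u)\le\kappa$ for *all* $u$.

(b) Among rules with no downward jumps, the least value of $\limsup_{u\to\infty}\{R^*(u)-R_k(u)\}\log u$ is $\kappa$, and the same increasing rule attains it. So the suspicion of SSY is correct: the loss in expected kills can tend to zero. But it cannot be $o(1/\log u)$.

(c) The constant is explicit. For $0<t\le\log2$, define $y_n=y_n(t)$ and $p_n=p_n(t)$ by $y_0=1$, $p_1=e^t$ and

$$y_n=y_{n-1}+1-1/p_n,\qquad p_{n+1}=p_n+1/y_n. \tag{2}$$

The function $H(t)=\lim_n\{p_n-1-\log(p_ny_n)\}$ has exactly two zeros $\alpha<\beta$. With $\eta(z)=\frac12(z-z^{-1})-\log z$,

$$\kappa=\sum_{n\ge1}\Big\{\eta\Big(\frac{p_n(\beta)}{p_n(\alpha)}\Big)+\eta\Big(\frac{y_n(\beta)}{y_n(\alpha)}\Big)\Big\},\qquad .013<\kappa<.019. \tag{3}$$

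(d) To reduce the waste toward zero, a rule must decrease a great deal:

$$\inf\{\Delta(k):\sup w_k\le\epsilon\}\sim\tfrac12\log^2(1/\epsilon)\qquad(\epsilon\to0).$$

Section 2 proves (a), (b) and (d) without numerical work. Section 3 proves (c).

The method is to compare $V$ with a convex function $S$ that solves the optimality equation in the reverse direction. This idea comes from Aubry–Mather and weak KAM theory, where $S$ would be called a positive weak KAM solution and $V-S$ a Peierls barrier; see Aubry and Le Daeron (1983) and Zavidovique (2023). The non-crossing argument before Lemma 2 is also standard there. No theorem from that theory is needed.

## 2. Results on waste and total decrease

We use the following facts from SSY. Here $K$ is any fixed version of the optimal rule.

- (F1) Optimal plans exist, and $R^*$ is continuous.
- (F2) $R^*(u)=(1-e^{-K(u)})\{1+R^*(u-K(u))\}$, and $u-K(u)$ is nondecreasing.
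- (F3) For $u>0$, each optimal plan is $(f_n,\dots,f_1,0,\dots)$ for some $n\ge1$ and $0<t\le\log2$, where $f_i=\log(y_{i-1}(t)p_i(t))$.

SSY state (F3) as a recursion for the $f_i$. It becomes (2) on putting $p_i=e^{f_{i+1}}-e^{f_i}$. Clearly $R^*$ is strictly increasing and unbounded, so $V$ is well defined and continuous. Iterating (F2) gives $R_K=R^*$. Since $f_2=t+\log2$, a single shot is optimal for $u\le\log2$. Thus $V(r)=-\log(1-r)$ for $r\le\frac12$.

It is convenient to build a plan from its last shot backward. To turn a plan of value $r$ into one of value $r'$, one puts in front of it a shot of size

$$h(r,r')=\log(1+r)-\log(1+r-r'),\qquad r\ge0,\quad 0\le r'<1+r.$$

This is nonnegative, and nonincreasing in $r$. A *path* is a sequence $r_0,\dots,r_n$ for which all $h(r_{i-1},r_i)$ are defined, and their sum is its *cost*. Then $V(r)$ is the least cost of a path from $0$ to $r$.

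Along any path we write $y_i=1+r_i$ and $p_i=1/(1+r_{i-1}-r_i)$. By (F3), the path of an optimal plan, or *optimal path*, is $r_i(t)=y_i(t)-1$, $0\le i\le n$. It is strictly increasing. We also write

$$\psi(z)=-\log(1-z)-z,\qquad z<1.$$

**Lemma 1.**

(i) *Uniformly in $0<t\le\log2$, $r_n(t)\sim n$ and $p_n(t)\sim\log n$. Also $V(r)\sim r\log r$.*

(ii) *Let $q(r)$ be the last $p_i$ on an optimal path to $r$. As $r\to\infty$, $q(r)\sim\log r$ and, uniformly for $|a|\le1$,*

$$V(r+a)\le V(r)+q(r)a+(1+o(1))\frac{a^2\log^2r}{2r}.$$

**Proof.** Since $y_i\le i+1$, (2) gives $p_n\ge\log n$. So the increments of $y_n$ tend to $1$ uniformly. Hence $y_n\sim n$, $p_n\sim\log n$ and $f_1+\dots+f_n\sim n\log n$. This gives (i) and $q(r)\sim\log r$.

Now let $r_0,\dots,r_n=r$ be optimal and put $b=a/(n-1)$. Add $(i-1)b$ to $r_i$ for each $i\ge1$. For large $r$ the result is a path. Indeed $p_n|b|\to0$, and all increments after the first were at least $\frac12$, because $p_2=2p_1^2/(2p_1-1)\ge2$.

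In the cost, each term $\log y_i$, $i\ge1$, rises by at most $(i-1)b/y_i$. Each term $\log p_i$, $i\ge2$, rises by $p_ib+\psi(p_ib)$. By (2), the linear terms add up to $p_na$. The others add up to at most $(n-1)\psi(p_nb)$, which gives (ii). □

We now construct the comparison function.

**Proposition 1.** *There is a continuous, nondecreasing, convex function $S$ on $[0,\infty)$, with $S(0)=0$, such that*

$$g(r,r'):=S(r)+h(r,r')-S(r')\ge0$$

*wherever $h$ is defined, and such that for every $r\ge0$ there is an $r'>r$ with $g(r,r')=0$.*

Call such a pair $(r,r')$ *tight*.

**Proof.** For $\lambda>0$, let $\Pi_\lambda(r)$ be the supremum of $\lambda r_n$ minus the cost, over all nondecreasing paths $r=r_0,\dots,r_n$ with $n\ge0$. It has three properties.

- It is finite, since the cost is at least $V(r_n)-V(r)$ and $V$ is superlinear.
- It is convex, since for fixed increments the expression maximized is convex in $r$.
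- It is nondecreasing. Given $\tilde r>r$, delete the terms of a path that are below $\tilde r$ and put $\tilde r$ in front. This neither raises the cost nor lowers the endpoint.

It follows that $\Pi_\lambda(r')\le\Pi_\lambda(r)+h(r,r')$, by concatenation if $r'\ge r$ and by monotonicity otherwise. So the functions $\Pi_\lambda-\Pi_\lambda(0)$ lie between $0$ and $V$. Being convex and nondecreasing, they converge locally uniformly along some sequence $\lambda\to\infty$. The limit $S$ satisfies $g\ge0$.

For fixed $r$ and large $\lambda$, the path with $n=0$ is worse than the path $r,r+\frac12$. Separating off the first step and passing to the limit therefore gives

$$S(r)=\max_{r\le r'<r+1}\{S(r')-h(r,r')\}.$$

The maximum is attained because $h\to\infty$ as $r'\uparrow r+1$. If $r>0$, then $h(r,r)>0$, so any maximizer exceeds $r$.

At a tight pair, the convex function $S$ is touched by a smooth function from above at $r'$ and from below at $r$. With $P=1/(1+r-r')$, this shows that

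$$S'(r')\text{ exists and equals }P,\qquad P-\frac1{1+r}\text{ is a subgradient of }S\text{ at }r. \tag{4}$$

Finally, take tight pairs with $r\downarrow0$. If $r'\to0$ along a subsequence, (4) would give both $S'(0+)=1$ and $S'(0+)=0$. Also $h(r,r')=S(r')-S(r)$ stays bounded. So $r'$ has a limit point in $(0,1)$, which forms a tight pair with $0$. □

Tight pairs do not cross: if $(r,r')$ and $(\tilde r,\tilde r')$ are tight and $r<\tilde r$, then $r'<\tilde r'$. Equality is excluded because, by (4), $r'$ determines $r$. And if $r'>\tilde r'$, strict convexity of $-\log(1-z)$ would give $g(r,\tilde r')+g(\tilde r,r')<0$.

A *tight sequence* is an infinite sequence $r_0,r_1,\dots$ whose consecutive pairs are tight. By (4), it satisfies (2), and $p_i=S'(r_i)$ for $i\ge1$. Its increments increase, so it tends to infinity. Put $p_0=p_1-1/y_0$.

The next identity yields both the regularity of $S$ and the formula for $\kappa$. Note that $\eta(1)=0$ and that $\eta$ is strictly increasing.

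**Lemma 2.** *If $(r_i)$ and $(\tilde r_i)$ are tight sequences with $r_0\le\tilde r_0$ and $r_1<\tilde r_1$, then*

$$S(\tilde r_0)-S(r_0)-\tfrac12(p_0+\tilde p_0)(\tilde r_0-r_0)=\sum_{i\ge0}\Big\{\eta\Big(\frac{\tilde y_i}{y_i}\Big)+\eta\Big(\frac{\tilde p_{i+1}}{p_{i+1}}\Big)\Big\},$$

*and all the ratios on the right are at least $1$.*

**Proof.** The last claim follows from non-crossing and the convexity of $S$. Put

$$a_i=\tilde r_i-r_i,\qquad \bar p_i=\tfrac12(p_i+\tilde p_i),\qquad E_i=S(\tilde r_i)-S(r_i)-\bar p_ia_i.$$

By tightness,

$$E_i-E_{i+1}=(\bar p_{i+1}-\bar p_i)a_i-\log\frac{\tilde y_i}{y_i}+\bar p_{i+1}(a_{i+1}-a_i)-\log\frac{\tilde p_{i+1}}{p_{i+1}}.$$

Here $\bar p_{i+1}-\bar p_i=\frac12(1/y_i+1/\tilde y_i)$ and $a_{i+1}-a_i=1/p_{i+1}-1/\tilde p_{i+1}$. So $E_i-E_{i+1}$ is the $i$-th term of the series.

It remains to show that $E_i\to0$. Choose $m$ with $\tilde r_0<r_m$. By non-crossing, $\tilde r_i<r_{i+m}$ for all $i$. Hence, for $i\ge1$, $a_i\le m$ and $\tilde p_i-p_i\le p_{i+m}-p_i\le m/y_i$. Convexity of $S$ gives $|E_i|\le\frac12(\tilde p_i-p_i)a_i\to0$. □

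**Proposition 2.** *Each $r\ge0$ begins exactly one tight pair $(r,\varphi(r))$. The function $S$ is continuously differentiable, $S'$ is concave, and*

$$S'(\varphi(r))=S'(r)+\frac1{1+r}=\frac1{1+r-\varphi(r)}. \tag{5}$$

*The map $\varphi$ is continuous, strictly increasing and concave, and $\varphi(r)-r$ is nondecreasing.*

**Proof.** If $r_0=\tilde r_0$ in Lemma 2, the left side is zero, whereas $\tilde p_1>p_1$ makes the right side positive. This proves uniqueness. By non-crossing, $\varphi$ is strictly increasing. Its one-sided limits at $r$ form tight pairs with $r$, so it is continuous.

The subgradient in (4) is therefore continuous in $r$. So $S$ is continuously differentiable and (5) holds. By (5), $\varphi(r)-r$ is nondecreasing.

Lemma 2 now says that the integral of $S'$ over any interval is at least its trapezoidal approximation. A continuous function that is not concave lies strictly below one of its chords throughout the interior of that chord. Hence $S'$ is concave. Finally, $\varphi^{-1}(r)=r-1+1/S'(r)$ is increasing and convex, so $\varphi$ is concave. □

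Write $\varphi^n$ for the $n$-th iterate, and put

$$\rho_n=\varphi^n(0),\qquad \rho=\rho_1,\qquad B=V-S.$$

**Proposition 3.**

(i) *$B\ge0$, and its zeros are exactly the $\rho_n$. The only optimal path to $\rho_n$ is $\rho_0,\dots,\rho_n$. Moreover $\rho\le\frac12$, $\rho_n\sim n$ and $S'(r)\sim\log r$.*

(ii) *Uniformly for $|a|\le1$, $B(\rho_n+a)\le(1+o(1))\,a^2\log^2n/(2n)$. In particular, $B(r)\to0$ as $r\to\infty$.*

(iii) *On $[0,\frac12]$, $B'$ has exactly two zeros, $\rho$ and a point $\xi\in(0,\rho)$. It is negative between them and positive elsewhere.*

**Proof.** A path from $0$ to $r$ costs $S(r)+\sum g(r_{i-1},r_i)$. This gives the first two sentences of (i). The rest of (i) follows from (F3) and Lemma 1(i), since $p_n=S'(\rho_n)$ on this path.

For (ii), use Lemma 1(ii) and the inequality $S(\rho_n)+S'(\rho_n)a\le S(\rho_n+a)$.

On $[0,\frac12]$, the function $B'(r)=1/(1-r)-S'(r)$ is strictly convex. It vanishes at $\rho$ by (5), and at a point of $(0,\rho)$ by Rolle's theorem. This gives (iii). □

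We define

$$\kappa=B(\xi)=\max_{[0,\rho]}B>0,\qquad\alpha=V(\xi),\qquad\beta=V(\rho).$$

Section 3 shows that these are the numbers described in (c). Proposition 3 also gives, uniformly for $0\le d\le1$,

$$V(r)-V(r-d)=(1+o(1))\,d\log r+o(1)\qquad(r\to\infty). \tag{6}$$

The next proposition supplies all of our examples.

**Proposition 4.** *For each $N\ge1$ there is a rule $k_N$ that equals $K$ on $[0,V(\rho_N)]$, is continuous and strictly increasing on $[V(\rho_N),\infty)$, and has*

$$\sup w_{k_N}\le\max_{[\rho_{N-1},\rho_N]}B.$$

**Proof.** The function $X(r)=h(r,\varphi(r))=\log\{(1+r)S'(\varphi(r))\}$ is continuous and strictly increasing. Let $W=V$ on $[0,\rho_N]$, and extend $W$ by

$$W(\varphi(r))=W(r)+X(r),\qquad r\ge\rho_{N-1}.$$

This is consistent at $r=\rho_{N-1}$ by Proposition 3(i). By induction over the intervals $[\rho_n,\rho_{n+1}]$, $W$ is continuous and strictly increasing. On $[\rho_{N-1},\infty)$, the difference $W-S$ is invariant under $\varphi$, so it lies between $0$ and the stated maximum. In particular, $W$ is unbounded.

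Let $k_N=K$ on $[0,V(\rho_N)]$, and put

$$k_N(W(\varphi(r)))=X(r),\qquad r\ge\rho_{N-1}.$$

The two definitions agree at $V(\rho_N)$, where the optimal plan is unique. From the stock $W(\varphi(r))$ this rule moves to the stock $W(r)$. By induction, $R_{k_N}(W(r))=r$ for all $r$. So the waste at $W(r)$ is $W(r)-V(r)$. This is zero for $r\le\rho_N$ and at most $W(r)-S(r)$ otherwise. □

For the lower bounds, associate with any rule $k$ the function

$$D(u)=u-S(R_k(u))=w_k(u)+B(R_k(u)).$$

Since $R_k(u)=(1-e^{-k(u)})(1+R_k(Tu))$, we have $k(u)=h(R_k(Tu),R_k(u))$. Therefore

$$D(u)-D(Tu)=g(R_k(Tu),R_k(u))\ge0. \tag{7}$$

**Theorem 1.**

(i) *Every rule with no downward jumps satisfies $\limsup_{u\to\infty}w_k(u)\ge\kappa$.*

(ii) *The rule $k_1$ is continuous and strictly increasing, and $w_{k_1}(u)\le\kappa$ for all $u$.*

**Proof.** Part (ii) is Proposition 4 with $N=1$, since $K(u)=u$ on $[0,\beta]$.

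For (i), we may assume $\limsup w_k<\infty$. Then $R_k(u)\to\infty$, so $D(u)-w_k(u)\to0$. Also $T$ is unbounded, since $R_k(u)\le1+R^*(Tu)$. It suffices to show that the set $E=\{u:D(u)\ge\kappa\}$ is unbounded. This set contains $\alpha$, because $D(\alpha)\ge\alpha-S(R^*(\alpha))=\kappa$.

Suppose $z=\sup E<\infty$. For $z<v\le z+1$,

$$S(R_k(v))>v-\kappa>\alpha-\kappa=S(\xi).$$

Hence $\xi<R_k(v)\le k(v)\{1+R^*(z+1)\}$. So there is a $c\in(0,1)$ with $k\ge2c$ on $(z,z+1]$, and then $T(z+c)\le z-c$.

Choose $a\in E$ with $a>z-c$, and $b>z+c$ with $Tb>a$. Let

$$u=\sup\{v\in[z+c,b]:Tv\le a\}.$$

The first inequality in (1) gives $Tu\le a$, so $u<b$. The second then gives $Tu\ge a$. By (7), $D(u)\ge D(a)\ge\kappa$, which contradicts $u>z$. □

**Corollary 1.1.** *Among rules with no downward jumps, the least value of $\limsup_{u\to\infty}\{R^*(u)-R_k(u)\}\log u$ is $\kappa$. It is attained by $k_1$.*

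**Proof.** We have $w_k(u)=V(R^*(u))-V(R_k(u))$ and $\log R^*(u)\sim\log u$. By (6), the upper limit in question equals $\limsup w_k$. (Both are infinite if $R^*-R_k>1$ on an unbounded set.) □

We turn to rules whose waste is very small. Put $\sigma_n=V(\rho_n)=S(\rho_n)$. Then $\sigma_n-\sigma_{n-1}=X(\rho_{n-1})\sim\log n$. The next lemma says that such a rule must steer the stock toward the sequence $(\sigma_n)$ at a definite rate.

**Lemma 3.** *Fix $\zeta$ with $|\zeta|<\frac12$. Let $k$ be a rule with $\sup w_k\le1/N$, and put $u_0=V(\rho_N+\zeta)$ and $u_j=T^ju_0$. As $N\to\infty$, uniformly in $k$ and in $0\le j\le N/2$,*

$$u_j=\sigma_{N-j}+\{\zeta(1-j/N)+o(1)\}\log N.$$

**Proof.** Put $s_j=R_k(u_j)$. By (6), $s_0=\rho_N+\zeta+o(1)$. By (7) and Proposition 3(ii), for every $J$,

$$B(s_J)+\sum_{j=1}^Jg(s_j,s_{j-1})\le D(u_0)\le(\zeta^2+o(1))\frac{\log^2N}{2N}. \tag{8}$$

*Step 1: a lower bound for $g$.* Let $r$ be large. Suppose first that $r'<r$. Considering $r'\ge r-1$ and $r'<r-1$ separately gives

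$$g(r,r')\ge\min\{\log((1+r)/2),\,S'(r-1)\}\ge1.$$

If $r'\ge r$, put $e=r'-\varphi(r)$ and $P=S'(\varphi(r))$. Then $|e|<1$, $P\ge2$, and

$$g(r,r')=\psi(Pe)-\{S(r')-S(\varphi(r))-Pe\}.$$

Since $S'$ is concave and nonnegative, its slopes on $[r,\infty)$ are at most $S'(r)/r$. So the expression in braces is at most $e^2S'(r)/(2r)$. Also $\psi(z)\ge z^2/(2+2|z|)$, whence $\psi(Pe)\ge e^2/2$. Thus

$$g(r,r')\ge\{1-S'(r)/r\}\,\psi(Pe). \tag{9}$$

Fix $A\ge1$ so large that these statements, and $S'(r)/r\le\frac12$, hold for all $r\ge A$.

*Step 2: the departures from tightness are small.* Let $J$ be the first index with $s_J\le A+1$. Since $s_j>s_{j-1}-1$, we have $s_j>A$ for $j\le J$. For $1\le j\le J$ put

$$e_j=s_{j-1}-\varphi(s_j),\qquad P_j=S'(\varphi(s_j)).$$

For large $N$, (8) and Step 1 give $s_{j-1}\ge s_j$, $\max_j|P_je_j|\to0$ and $\sum e_j^2=O(\log^2N/N)$. Therefore $s_{j-1}-s_j=1-1/P_j+e_j\ge\frac13$, and $J$ is finite.

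Let $I$ be the last index up to $J$ with $s_I\ge N/\log^3N$. Uniformly for $j\le I$, we have $P_j\sim\log N$ and $s_{j-1}-s_j\to1$. Hence $I\sim N$, while $J-I=O(N/\log^3N)$. By (8), (9) and the Cauchy–Schwarz inequality,

$$\sum_{j\le I}e_j^2\le\frac{\zeta^2+o(1)}N,\qquad\sum_{j\le I}|e_j|\le|\zeta|+o(1),\qquad\sum_{I<j\le J}|e_j|=o(1). \tag{10}$$

*Step 3: their sum is close to $\zeta$.* Each iterate $\varphi^m$ is concave, with slopes at least $1$. It maps $[\rho_{l-1},\rho_l]$ onto an interval of length less than $1$. So its slopes on $[\rho_l,\infty)$ are at most $1/(\rho_l-\rho_{l-1})$. This bound does not depend on $m$, and it tends to $1$ as $l\to\infty$.

Put $z_j=\varphi^j(s_j)$. Then $z_{j-1}-z_j=\lambda_je_j$, where $1\le\lambda_j\le1/\rho$ and $\lambda_j\to1$ uniformly for $j\le I$. By (10),

$$z_j=\rho_N+\zeta-\sum_{i\le\min(j,I)}e_i+o(1),\qquad j\le J. \tag{11}$$

By (8), $B(s_J)\to0$. Since $s_J\in(A,A+1]$, Proposition 3(i) places $s_J$ within $o(1)$ of some $\rho_l$ with $l\ge1$. Hence $z_J=\rho_{l+J}+o(1)$.

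Now (10) and (11) give $|\rho_N-\rho_{l+J}|\le2|\zeta|+o(1)$. But $2|\zeta|<1$, and the gaps on either side of $\rho_N$ tend to $1$. So $l+J=N$ for large $N$, and $\sum_{j\le I}e_j=\zeta+o(1)$.

*Step 4: they are nearly equal.* Combining this with the first bound in (10) gives $\sum_{j\le I}(e_j-\zeta/N)^2=o(1/N)$. So by (11) and the Cauchy–Schwarz inequality, $z_j=\rho_N+\zeta(1-j/N)+o(1)$ for $j\le N/2$. Since $\rho_N=\varphi^j(\rho_{N-j})$, the slope bounds give

$$s_j=\rho_{N-j}+\zeta(1-j/N)+o(1).$$

Finally, $u_j=S(s_j)+D(u_j)$, where $0\le D(u_j)\le D(u_0)\to0$, and $S'\sim\log N$ in this range. □

**Theorem 2.** *As $\epsilon\to0$, $\inf\{\Delta(k):\sup w_k\le\epsilon\}\sim\frac12\log^2(1/\epsilon)$.*

**Proof.** *Lower bound.* Fix $0<\zeta<\frac12$ and $0<\gamma<\frac14$. Suppose $\sup w_k\le\epsilon$, let $N\le1/\epsilon$ be large, and put $m=\lfloor\gamma N\rfloor$. Let $u_j$ and $v_j$ be the successive stocks starting from $V(\rho_{N-1}+\zeta)$ and $V(\rho_N-\zeta)$, respectively. By Lemma 3, for $j\le m$,

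$$\sigma_{N-j-1}<u_j<v_j<\sigma_{N-j},\qquad v_j-u_j=\{1-2\zeta(1-j/N)+o(1)\}\log N.$$

The intervals $[u_j,v_j]$, $0\le j<m$, are disjoint and lie in $[\sigma_{N-m},\sigma_N]$. So the total decrease of $k$ on that block is at least

$$\sum_{j<m}\{k(u_j)-k(v_j)\}=(v_m-u_m)-(v_0-u_0)=(2\zeta\gamma+o(1))\log N.$$

This in turn is at least

$$\{2\zeta(1-\gamma)-o(1)\}\int_{N-m}^N\frac{\log x}{x}\,dx.$$

Start with $N=\lfloor1/\epsilon\rfloor$, replace $N$ by $N-m$ repeatedly until it falls below a large constant, and add. The result is

$$\Delta(k)\ge\{\zeta(1-\gamma)-o(1)\}\log^2(1/\epsilon),$$

uniformly in $k$. Let $\zeta\uparrow\frac12$ and $\gamma\downarrow0$.

*Upper bound.* Take $k_N$ with $N=\lceil\epsilon^{-1}\log^3(1/\epsilon)\rceil$. By Propositions 3(ii) and 4, its waste is at most $\epsilon$ when $\epsilon$ is small. Its total decrease is that of $K$ on $[0,\sigma_N]$. Since $K(0)=0\le K$, this is at most the total increase of $K$ there.

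For an optimal path whose plan begins with the shot $K(V(r))$, we have $K(V(r))=\log(1+rq(r))$. Let $0<a\le1$. Apply Lemma 1(ii) from $r$ to $r+a$ and from $r+a$ to $r$, and add. This gives

$$q(r+a)-q(r)\le(1+o(1))\,a\,\frac{\log^2r}{r}.$$

Since $q(r)\sim\log r$, it follows that, uniformly in $a$,

$$K(V(r+a))-K(V(r))\le(1+o(1))\,a\,\frac{\log r}{r}.$$

On a bounded interval, the total increase of $K$ is at most the length of the interval, by (F2). So its total increase on $[0,\sigma_N]$ is at most $(\frac12+o(1))\log^2N$. Finally, $\log N\sim\log(1/\epsilon)$. □

## 3. Numerical results and discussion

It remains to prove the two claims in item (c): the formula for $\kappa$, and the numerical bounds.

### 3a. Showing that $\kappa$ is given by the series

For the sequences (2) and $n\ge1$, put

$$H_n(t)=\tfrac12(p_n+p_{n+1})(1-1/p_{n+1})-\log(y_np_{n+1}).$$

Direct substitution gives

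$$H_{n+1}-H_n=\eta(y_{n+1}/y_n)+\eta(p_{n+2}/p_{n+1}). \tag{12}$$

Comparing derivatives shows that $\eta(z)\le(z-1)^2(1-z^{-2})/12$ for $z\ge1$. Equivalently, $\eta(b/a)\le(b-a)^2(a^{-2}-b^{-2})/12$ for $b\ge a>0$. Summing (12) with this bound shows that $H_n$ converges. Since $p_{n+1}-p_n\to0$, the limit is the function $H$ of Section 1, and

$$0<H-H_n\le\frac{1+p_{n+1}^{-2}}{12\,y_n^2}. \tag{13}$$

**Lemma 4.** *For $0<t\le\log2$, $H(t)$ has the same sign as $B'(1-e^{-t})$. Thus $H$ vanishes exactly at $\alpha$ and $\beta$, and is negative exactly between them.*

**Proof.** Let $P=S'(\varphi(r))$ and $\delta=\varphi(r)-r$. By convexity, the quantity $\log((1+r)P)=S(\varphi(r))-S(r)$ lies between $S'(r)\delta$ and $P\delta=P-1$. Since $P-S'(r)\to0$,

$$S'(r)-1-\log\{(1+r)S'(r)\}\to0\qquad(r\to\infty). \tag{14}$$

Now put $r_n=r_n(t)$ and $b_n=p_n-S'(r_n)$, so that $b_1=B'(1-e^{-t})$. For $n\ge1$ we have $r_{n+1}>\frac12\ge\rho$, and (2) and (5) give

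$$r_{n+1}-\varphi(r_n)=\frac{b_n}{p_{n+1}S'(\varphi(r_n))},\qquad\varphi^{-1}(r_{n+1})-r_n=\frac{b_{n+1}}{p_{n+1}S'(r_{n+1})}.$$

The two left sides have the same sign. Hence so do all the $b_n$.

By (5) and concavity, the slopes of $S'$ on $[r,\infty)$ are $O(1/r)$. Therefore

$$b_{n+1}=b_n-\{S'(r_{n+1})-S'(\varphi(r_n))\}=b_n\{1+O(1/(n\log^2n))\}.$$

The errors are summable, so $b_n$ has a finite limit with the sign of $b_1$. By (14), this limit is $H(t)$. □

For $t=\alpha$ and $t=\beta$, all the $b_n$ vanish. So $(r_n(\alpha))_{n\ge1}$ and $(r_n(\beta))_{n\ge1}$ are the tight sequences starting at $\xi$ and $\rho$. Since $B(\rho)=0$,

$$\kappa=S(\rho)-S(\xi)-\log\{p_1(\beta)/p_1(\alpha)\}.$$

Apply Lemma 2 to these two sequences, and use $\rho-\xi=1/p_1(\alpha)-1/p_1(\beta)$. The trapezoidal term and the logarithm combine to give $\eta(p_1(\beta)/p_1(\alpha))$. The other terms are the rest of the series in (3).

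### 3b. Showing that $.013<\kappa<.019$

Each row of Table 1 needs only twelve rounds of the rational recursion (2) and one logarithm. The entries are rounded to the last place shown.

| $e^t$ | $y_1$ | $p_2$ | $y_2$ | $y_{12}$ | $H_{12}$ |
|---|---|---|---|---|---|
| 1.15 | 1.13043 | 2.03462 | 1.63894 | 8.990 | $+.00256$ |
| 1.16 | 1.13793 | 2.03879 | 1.64744 | 8.997 | $-.00118$ |
| 1.71 | 1.41520 | 2.41661 | 2.00140 | 9.457 | $-.00203$ |
| 1.72 | 1.41860 | 2.42492 | 2.00622 | 9.465 | $+.00039$ |

TABLE 1

In every row $p_{13}>4$, so (13) gives $0<H-H_{12}<.0011$. By Lemma 4,

$$1.15<e^\alpha<1.16,\qquad1.71<e^\beta<1.72.$$

The quantities $p_1,y_1,p_2,y_2$ increase with $t$, so the table bounds the first four terms of (3):

- the $p_1$ term lies in $(.0098,.0110)$;
- the $y_1$ term lies in $(.0017,.0020)$;
- the $p_2$ term lies in $(.0008,.0010)$;
- the $y_2$ term exceeds $.0012$.

All terms are nonnegative, so $\kappa>.013$.

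For the upper bound, let $\theta=(\rho_2-r_2(\alpha))/(\rho_2-\rho_1)$. Since $\rho_2-\rho_1=1-1/p_2(\beta)$, the table gives $0<\theta<.627$. By concavity of $\varphi$,

$$r_n(\alpha)\ge\theta\rho_{n-1}+(1-\theta)\rho_n,\qquad n\ge2.$$

The functions $\log(1+r)$ and $\log S'(r)$ are concave and nondecreasing on $[\rho,\infty)$. Hence

$$\frac{y_n(\beta)}{y_n(\alpha)}\le\Big(\frac{y_n(\beta)}{y_{n-1}(\beta)}\Big)^\theta,\qquad n\ge2,$$

and likewise for $p_n$. Because $\eta(e^x)=\sinh x-x$, we have $\eta(z^\theta)\le\theta^3\eta(z)$ for $z\ge1$. By (12), the terms of (3) after the first three therefore add up to at most $\theta^3\{H(\beta)-H_1(\beta)\}=-\theta^3H_1(\beta)$.

In terms of $r=1-e^{-t}$,

$$H_1=\frac{(3+r)(1+r^2)}{4(1-r^2)}-\log\frac2{1-r}.$$

This increases on $.41\le r\le.42$, and it exceeds $-.0202$ at $e^t=1.71$. Thus

$$\kappa<.0140+(.627)^3(.0202)<.019.$$

Interpolation, for which we claim no rigorous error bound, gives $\alpha\doteq.147$, $\beta\doteq.540$ and $\kappa\doteq.016$.

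### 3c. Discussion

The two zeros of $H$ play different parts. The zero $\beta$ is the only $t$ for which the plan in (F3) is optimal for every $n$. For if all these plans are optimal, then $B(r_n(t))=\sum_{i\le n}g(r_{i-1},r_i)$ is nonnegative, is nondecreasing and tends to zero. So it vanishes, and $t=\beta$. The converse is Proposition 3(i). Hence the limit set that SSY asked to have identified is $\{\beta\}$.

The zero $\alpha$ is the stock in $[0,\beta]$ at which it is most expensive to arrive after a long engagement. A rule that jumps downward can skip over it. The intermediate value argument in Theorem 1 shows that a rule without such jumps must pay for it, and the rule $k_1$ shows that nothing more need be paid. In particular, requiring both continuity and strict monotonicity costs no more than forbidding downward jumps.

The proofs use the exponential form of the kill probability, most visibly in Lemma 2. We have not determined the corresponding prices for integer ammunition or for a finite horizon.
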